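# Bandit Benjamini–Hochberg Needs Its Logarithmic Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamieson and Jain test $n$ hypotheses by pulling the undiscovered arm with the largest upper confidence bound and applying the Benjamini–Hochberg (BH) procedure to anytime $p$-values. To prove that the false discovery rate (FDR) is at most $\delta$, they run BH at a level of order $\delta/\log(1/\delta)$. They suspect that the logarithm comes from the proof and advise using level $\delta$. We show that it cannot be removed. With Bernoulli arms and a confidence bound meeting their assumptions, the algorithm at level $\delta$ has FDR of order $\delta\log(1/\delta)$ throughout a long deterministic time interval. The example attains the known upper bound, including its leading constant. We also show how to do without the correction. With running minima of the $p$-values, the full inflation can still occur at a given time, but for every index sampling rule uncorrected BH controls the FDR on average over time, at a suitably counted budget, and, when pulls per arm are capped, at all times after a delay in reporting.

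## 1 Introduction

Suppose a laboratory screens $n$ treatments against a baseline. If each treatment receives a fixed number of independent measurements, BH [1] controls the expected fraction of false discoveries. If measurements are steered toward promising treatments, each sample size depends on the other treatments' data and that guarantee no longer applies.

Jamieson and Jain [2] give an adaptive procedure with near-optimal sample complexity. They handle the dependence by lowering the BH level from $\delta$ to $\delta/(6.4\log(36/\delta))$, a factor of about $42$ when $\delta=.05$. They regard this as likely an artifact and drop it in their experiments.

The belief is plausible. The example showing that the underlying inequality is tight [3] has an adversary who sets the non-null $p$-values after reading the null ones. In the bandit algorithm the arms are independent, the sampling rule does not know which are null, and the FDR is measured at a deterministic time. We show that none of these restrictions improves the worst case to first order, and we identify changes that do.

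### 1.1 Problem Statement

Arm $i\in[n]$ gives i.i.d. rewards in $[0,1]$ with mean $\mu_i$, independently of the other arms. The average of its first $N$ rewards is $\widehat\mu_{i,N}$. For a known $\mu_0$, the *nulls* are $\mathcal H_0=\{i:\mu_i\le\mu_0\}$ and the other arms are *positives*. After $t$ steps an algorithm has pulled arm $i$ a total of $T_i(t)$ times and reports a set $\mathcal S_t$. Write
$$\mathrm{FDP}_t=\frac{|\mathcal S_t\cap\mathcal H_0|}{|\mathcal S_t|\vee1},\qquad \mathrm{FDR}_t=\mathbb E[\mathrm{FDP}_t].$$
As in [2], an algorithm is *FDR-$\delta$* if $\mathrm{FDR}_t\le\delta$ for every instance and every $t$. The default confidence bound in [2] is
$$\phi_0(N,x)=\sqrt{4\log(\log_2(2N)/x)/N},$$
and any sharper valid bound is allowed.

**Definition 1 (Admissible bound).** A function $\phi:\mathbb N\times(0,\frac12]\to(0,\infty)$ is *admissible* if $\phi\le\phi_0$, it is non-increasing and right-continuous in $x$, and for every reward law on $[0,1]$ with mean $\mu$ and each choice of sign,
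$$\mathbb P\big(\exists N:\ \pm(\widehat\mu_N-\mu)\ge\phi(N,x)\big)\le x/2 .$$

These are the assumptions of [2] at the levels the algorithm uses, with the two-sided error split equally between the tails. Only the upper tail produces discoveries, so when BH is run at level $\alpha$ the benchmark for the FDR is
$$a:=\alpha/2 .$$

### 1.2 Contributions and Informal Summary of Main Results

| | Fixed time | Average over time | Budget counting only undiscovered arms |
|---|---|---|---|
| Current $p$-values, as in [2] | $a\log(1/a)$, Theorem 1 | $a\log(1/a)$, Theorem 1 | $a\log(1/a)$, Theorem 1 |
| Running minima | $a\log(1/a)$, Theorem 2 | at most $a$, Theorem 3 | at most $a$, Theorem 3 |

*Table 1: Worst-case FDR over instances and admissible bounds. The entries $a\log(1/a)$ are exact up to a factor $1+o(1)$. The other two are non-asymptotic.*

It follows that the largest level $\alpha\le\delta$ at which the algorithm of [2] is FDR-$\delta$ for every admissible bound is $(2+o(1))\,\delta/\log(1/\delta)$. Only the constant in their correction can be improved. At $\alpha=\delta=.05$ the FDR can exceed $.085$.

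The second row may be surprising. Running minima make every $p$-value smaller and every discovery earlier, yet they restore error control.

### 1.3 Related work

Su [3] proved the bound $\alpha(1+\log(1/\alpha))$ for self-consistent rejection sets with independent null $p$-values. He showed it is asymptotically tight by adding just enough non-null $p$-values to carry the smallest null ones over the BH threshold. Our examples aim at his configuration. The new work lies in making a fixed sampling rule produce it from independent i.i.d. arms.

Xu, Wang and Ramdas [4] applied Su's bound, and the harmonic bound for arbitrary dependence [5, 6], to bandits. We know of no better upper bounds for the algorithm of [2], and of no earlier lower bound for it. They avoid the correction by using e-processes and e-BH [7], as do Lin et al. [8]. Theorem 3 instead allows arbitrary anytime $p$-values and restricts the sampling rule.

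Johari, Pekelis and Walsh [9] use non-increasing anytime $p$-values. For independent streams observed in parallel, they give stopping rules under which BH remains valid. Their leave-one-out argument, which goes back to [5], is the starting point of Theorem 3. With adaptive sampling, deleting an arm also changes when every other arm is observed, and the proof has to track this change. Other failures of BH-type rules in sequential settings use a data-dependent stopping time [10] or dependent streams [11].

## 2 Algorithm and Discussion

Define the anytime $p$-value
$$P_{i,N}=\inf\{x:\widehat\mu_{i,N}-\mu_0\ge\phi(N,x)\},$$
with value $1$ if the set is empty or $N=0$. Let $P_i^*=\inf_NP_{i,N}$. For a null, $\mathbb P(P_i^*\le x)\le x/2$ when $x<1/2$.

Put $x_r=\alpha r/n$. A set $A$ is *self-consistent* for a vector $q$ if $q_i\le x_{|A|}$ for all $i\in A$. Unions of such sets are self-consistent, and $\mathrm{BH}(q)$ is the largest one.

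> **Algorithm 1** ([2], FDR and TPR setting). Input: $\phi$, $\mu_0$ and $\alpha\le\delta\le e^{-1}$. Start with $\mathcal S_0=\emptyset$. For $t=1,2,\dots$:
>
> 1. Pull the arm outside $\mathcal S_{t-1}$ with the largest index $\widehat\mu_{i,T_i}+\phi(T_i,\delta)$. Unpulled arms have index $\infty$, and ties go to the smallest label.
> 2. Set $\mathcal S_t=\mathrm{BH}\big((P_{i,T_i(t)})_{i}\big)$.
>
> **Algorithm 2** is the same, with $\min_{N\le T_i(t)}P_{i,N}$ in place of $P_{i,T_i(t)}$.

Discovered arms are never pulled again, so the sets $\mathcal S_t$ increase. In [2] selection starts only after the initial pulls, which does not affect our examples.

### 2.1 False alarm control

Let $q_i=P_i^*/2$ if $P_i^*\le\alpha$, and $q_i=1$ otherwise. These are independent valid $p$-values, and every $\mathcal S_t$ is self-consistent for them with $a$ in place of $\alpha$. As observed in [4], the results of [3, Theorem 3] and [6] therefore give, for both algorithms,
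$$\mathbb E\Big[\sup_t\mathrm{FDP}_t\Big]\le a\min\Big\{1+\log\frac1a,\ \sum_{r=1}^n\frac1r\Big\}.\tag{1}$$

**Remark 1 (Slack bounds are safe).** The e-BH argument gives $\mathrm{FDP}_t\le\frac\alpha n\sum_{i\in\mathcal H_0}\mathbf 1\{P_i^*\le\alpha\}/P_i^*$. For $\phi_0$ itself, Lemma 3 shows that this has mean below $a$. Our examples therefore sharpen $\phi_0$ at finitely many sample sizes, where the bound becomes nearly exact. The bounds are built for the purpose and the sample sizes are very large. We do not claim that the particular bound used in the experiments of [2] fails.

### 2.2 How sampling inflates the FDR

**Through $p$-values that rise again.** We arrange stages $r=k,k-1,\dots,2$. At stage $r$ exactly $r-1$ positives show the $p$-value $x_r$, one fewer than BH needs. At each stage the nulls have a fresh chance, about $a$, of supplying the missing one. If they do, $r$ arms are discovered, and the other positives have already lost their small $p$-values. The FDR is about $a\sum_r1/r$.

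**Through the clock.** With running minima no evidence is lost, but a null can still use up time. We arrange that the smaller its $p$-value, the more pulls it takes. Whatever its $p$-value, it is then discovered exactly at the deadline, with just enough positives before it. This requires one particular deadline, which is why averaging over time removes the effect.

## 3 Main Results

All proofs are in the appendices. We start with the algorithm of [2].

**Theorem 1 (Persistent inflation).** Let $\delta\to0$ with $\delta^2\le\alpha\le\delta$. For each such pair and every sufficiently large $n$, there are an admissible $\phi$, an instance with $n$ Bernoulli arms and $\mu_0=1/2$, and a time $t_1$ such that Algorithm 1 satisfies
$$\mathbb E\Big[\min_{t_1\le t\le nt_1}\mathrm{FDP}_t\Big]\ge(1-o(1))\,a\log(1/a).$$
A single $\phi$ can be chosen to serve along a sequence $\alpha=\delta\to0$.

This matches (1). Since the minimum is inside the expectation, no way of choosing a time in $[t_1,nt_1]$ helps. The next result also covers running minima and small numbers of arms.

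**Theorem 2 (Inflation at a deadline).** Let $\alpha\le\delta\le e^{-1}$, $L\ge1$ and $n\ge\max\{4L,12\}$. Put $g_{-1}=0$ and
$$g_\ell=1-\big(1-(1-3\delta^5)x_{2\ell+1}/2\big)^{n-2L}.$$
There are an admissible $\phi$, an instance with $n$ arms, and a deterministic time $t$ at which both algorithms satisfy
$$\mathrm{FDR}_t\ge\sum_{\ell=0}^{L-1}\frac{g_\ell-g_{\ell-1}}{2\ell+1}-3n\delta^6.\tag{2}$$
If $\delta^2\le\alpha$, $n\le\alpha^{-2}$ and $\min\{n,1/\alpha\}\to\infty$, a suitable $L$ makes the right side $(1-o(1))\,a\log\min\{n,1/\alpha\}$.

Both branches of (1) are thus attained. For $n\le1/\alpha$, sampling independent arms by upper confidence bounds is, to first order, as harmful as arbitrary dependence. At the cost of a factor $3$ in the asymptotic statement, $\phi$ can also be made non-increasing in $N$ (Remark 3). The positives in this example have constant rewards. We do not know whether Algorithm 2 can be equally bad when all arms are Bernoulli.

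Our positive result holds for a wider class of procedures.

**Definition 2 (Index procedure).** Each arm has indices $U_{i,N}\in[-\infty,\infty]$ and $p$-values $1=Q_{i,0}\ge Q_{i,1}\ge\cdots$. The pairs of sequences are independent across arms. Each null satisfies $\mathbb P(\inf_NQ_{i,N}\le x)\le\kappa x$ for $x\le\alpha$. Each step pulls the undiscovered arm with the largest $U_{i,T_i}$, breaking ties by label, and sets $\mathcal S_t=\mathrm{BH}((Q_{i,T_i(t)})_i)$. The step is idle if no undiscovered arm has index above $-\infty$.

Running minima of ordinary anytime $p$-values have $\kappa=1$, and Algorithm 2 has $\kappa=1/2$. Round-robin and greedy sampling are included.

**Theorem 3 (Control without correction).** Let $\bar\alpha=\kappa\alpha|\mathcal H_0|/n$. Every index procedure has the following properties.

**(a) Averaging.** If $w_1\ge w_2\ge\dots\ge0$ sum to one, then $\sum_tw_t\mathrm{FDR}_t\le\bar\alpha$. In particular, $\frac1T\sum_{t\le T}\mathrm{FDR}_t\le\bar\alpha$ for every $T$.

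**(b) Refunded budget.** Fix an integer $B\ge1$. Let $\sigma$ be the first time at which $\sum_{i\notin\mathcal S_t}T_i(t)\ge B$ or no arm can be pulled. Then $\mathbb E[\mathrm{FDP}_\sigma]\le\bar\alpha$.

**(c) Delayed reports.** Suppose each arm may be pulled at most $M$ times, that is, $U_{i,M}=-\infty$. Put $C_u=\sum_{i\notin\mathcal S_u}T_i(u)+M|\mathcal S_u|$, and let $\widetilde{\mathcal S}_t$ be the largest $\mathcal S_u$ with $C_u\le t$. Then $\widetilde{\mathcal S}_t$ is known at time $t$, contains $\mathcal S_u$ once $t\ge u+M|\mathcal S_u|$, and has FDR at most $\bar\alpha$ for every $t$.

Moreover, with the same rewards, $\phi$ and $\delta$, the set of Algorithm 2 at level $\alpha$ contains at every time the set of Algorithm 1 at any level $\alpha'\le\alpha$.

The last statement means that every detection guarantee for Algorithm 1 holds for Algorithm 2.

Parts (a) and (b) fail without running minima. For (a), take $T=nt_1$ in Theorem 1. For (b), take $B=t_1$. Then $\sigma\le nB$, and $\sigma\ge B$ unless all arms have been discovered, so $\mathrm{FDP}_\sigma$ is at least the minimum in Theorem 1.

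## 4 Numerical Illustration

The values below evaluate (1) and (2) at $\alpha=\delta$. They are not simulations. Let $y=\exp(-(1-3\delta^5)a(n-2L)/n)$, so that $g_\ell\ge1-y^{2\ell+1}$. The sum in (2) increases with each $g_\ell$, and is therefore at least
$$(1-y)+(y^{-2}-1)(\operatorname{artanh}y-y)-y^{2L-1}/(2L+1).$$

| Nominal $\delta$ | $n$ | $L$ | FDR of the example exceeds | Upper bound (1) |
|---|---|---|---|---|
| .05 | $10^4$ | 100 | .085 | .118 |
| .01 | $10^5$ | 500 | .0248 | .0315 |
| .001 | $10^6$ | 5000 | .00361 | .00431 |

## References

[1] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *JRSS B*, 1995.

[2] K. Jamieson and L. Jain. A bandit approach to multiple testing with false discovery control. arXiv:1809.02235.

[3] W. Su. The FDR-linking theorem. arXiv:1812.08965.

[4] Z. Xu, R. Wang and A. Ramdas. A unified framework for bandit multiple testing. arXiv:2107.07322.

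[5] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 2001.

[6] G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. *Electron. J. Stat.*, 2008.

[7] R. Wang and A. Ramdas. False discovery rate control with e-values. *JRSS B*, 2022.

[8] Z. Lin, W. Ma, Z. Ren and Y. Wei. Sample-efficient multiple testing with adaptive data collection. arXiv:2609.26651.

[9] R. Johari, L. Pekelis and D. Walsh. Always valid inference: bringing sequential analysis to A/B testing. arXiv:1512.04922.

[10] R. de Heide. Dynamic e-closure for online hypotheses with any-time-valid evidence. arXiv:2608.09927.

[11] Y. Tavyrikov, J. Goeman and R. de Heide. Carefree multiple testing with e-processes. *Electron. J. Stat.*, 2026.

## A Analysis Preliminaries

In both examples $\mu_0=1/2$ and the nulls are Bernoulli$(1/2)$. An integer $s$ tends to infinity after all other parameters are fixed. The *score* of an arm after $N$ pulls is $Y=2\sqrt s(\widehat\mu_N-\frac12)$, and indices are expressed on the same scale. We write $\bar\Phi$ for the standard normal upper tail.

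A *mark* is a triple $(N,x,\theta)$ consisting of a sample size $N\in[s,2s]$, a level and a positive threshold. A finite set of marks defines
$$\phi(N,x')=\min\Big(\{\phi_0(N,x')\}\cup\big\{\tfrac{\theta}{2\sqrt s}:(N,x,\theta)\text{ is a mark},\ x\le x'\big\}\Big).$$
An arm *meets* the mark if its score after $N$ pulls is at least $\theta$. Its $p$-value is then at most $x$. For admissibility only the probability condition needs checking. The reflection $X\mapsto1-X$ shows that it is enough to check the upper tail.

Sample sizes that carry marks are *checkpoints*. Each checkpoint has a *bonus mark* $(N,\delta,b)$, and its other marks have level below $\delta$ and threshold at least $b$. Thresholds stay bounded as $s\to\infty$, whereas
$$A_s:=0.2\sqrt s\min_{N\le2n^2s}\phi_0(N,\delta)\to\infty .$$
To see this, write $s\phi_0^2=4(s/N)\log(\log_2(2N)/\delta)$. The ratio $s/N$ diverges for $N\le\sqrt s$, and the logarithm diverges for $N>\sqrt s$. So for large $s$, the index at a checkpoint is $Y+b$.

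An arm is *regular* if $|\widehat\mu_N-\mu|<0.9\phi_0(N,\delta)$ for all $N$. It is *regular from below* if $\widehat\mu_N-\mu>-0.9\phi_0(N,\delta)$ for all $N$. By Lemma 3 these fail with probability at most $2.04\delta^6$ and $1.02\delta^6$. Two facts follow from the definitions, for $N\le2n^2s$.

* **(R1)** If an arm has $\mu\ge1/2$ and is regular from below, its index exceeds $A_s$ away from checkpoints.
* **(R2)** If an arm is regular and $2\sqrt s(\mu-\frac12)\le A_s$, it can have a $p$-value of at most $\delta$ only by meeting a mark.

## B Proof of Theorem 1

Fix a small $\delta$ and $\alpha\in[\delta^2,\delta]$. Until the final computation, $o(\cdot)$ refers to letting $s\to\infty$ and then $n\to\infty$. Set
$$k=\Big\lfloor\frac1{a\log(1/a)}\Big\rfloor,\quad p=\frac an,\quad z=\bar\Phi^{-1}(p),\quad D=\sqrt z,\quad \Lambda=2kD,$$
$$y_j=(2^j-1)\Lambda\quad(0\le j<k),\qquad c_r=2(k-r)D\quad(2\le r\le k).$$
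Note that $x_r=2rp$, and that $k$ stays fixed while $z\to\infty$.

**The instance.** For $1\le j<k$, positive $j$ is Bernoulli with mean $\frac12+\frac{z+y_j}{2\sqrt s}$. The other $n-k+1$ arms are null.

**The bound.** For each pair $(j,r)$ with $2\le r\le k$ and $0\le j<r$, create a *gate* of depth $y_j+c_r$ and a *look* of depth $y_j+c_r+D$. Add a last gate of depth $y_{k-1}+\Lambda$. List the depths as $h_0<\dots<h_W$. Consecutive depths differ by at least $D$, each look directly follows its gate, $W$ depends only on $k$, and $h_W=O(\sqrt z)$.

Place the item of depth $h_u$ at the checkpoint $N_u=\lfloor s(1+uz^{-3/2})\rfloor$, with bonus $z/2-h_u$. Look $(j,r)$ also carries a mark of level $x_r$. Its threshold is $z\sqrt{s/N_u}$ if $j=0$, and $z+y_j-D/4$ if $j\ge1$.

**Step 1: admissibility.** By Lemma 4, uniformly over reward laws, the centered average crosses:

* each look $(0,r)$ with probability at most $p+o(p)$;
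* any of the other looks with probability $o(p)$, because $\bar\Phi(z+1)=o(\bar\Phi(z))$;
* any bonus mark with probability $o(1)\le\delta/8$.

It crosses $\phi_0(\cdot,x)$ with probability at most $1.02x^6\le x/30$. This settles $x<x_2$, where no mark applies.

For $x_2\le x\le2x_k$, let $r=\min\{k,\lfloor x/(2p)\rfloor\}$. Only the looks $(0,2),\dots,(0,r)$ contribute more than $o(p)$, so the total is at most $(r-1)p+o(p)$. For $x>2x_k$ the total is at most $x/4+x/8+x/30$, and $p/2\le x/16$. Hence
$$\text{for }x\ge x_2\text{ the upper crossing probability is at most }x/2-p/2.\tag{3}$$

**Step 2: good events.** Let $\mathcal E$ be the event that all of the following hold.

1. Each positive $j$ is regular, and its score is strictly within $D/4$ of $z+y_j$ at every checkpoint.
2. Every null has score below $z+D/4$ at every checkpoint.
3. No null ever has $\widehat\mu_N-\frac12\ge\phi_0(N,x_{2k})$.
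4. For every $l\in[2k,n]$, fewer than $l/2$ nulls have $P_i^*\le x_l$.

By Lemma 3 and Chebyshev's inequality, the first fails with probability at most $2.04k\delta^6+o(1)$. By union bounds, the next two fail with probability $o(1)$. The count in the fourth is binomial with mean at most $\alpha l/2$, so it reaches $l/2$ with probability at most $(e\alpha)^{l/2}$. Since $\delta^6\le\alpha^3$ and $k\le2/\alpha$, we get $\mathbb P(\mathcal E^c)\le O(\alpha^2)+o(1)$.

Call a null *$r$-lucky* if it meets look $(0,r)$ and no other look $(0,r')$, is regular from below, and has score strictly within $D/4$ of $z$ at every checkpoint. Let $\mathcal E_r$ be the event that one null is $r$-lucky and no other null meets any look $(0,r')$. These events are disjoint.

**Lemma 1.** $\mathbb P(\mathcal E_r)\ge ae^{-ak}(1-1.02\delta^6)-o(1)$.

*Proof.* For a null, put $Z_u=2\sqrt{N_u}(\widehat\mu_{N_u}-\frac12)$. Meeting a look $(0,r)$ placed at $N_u$ means $Z_u\ge z$. As $s\to\infty$ the $Z_u$ become jointly standard normal, with correlations
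$$\rho_{uv}=\sqrt{\frac{1+uz^{-3/2}}{1+vz^{-3/2}}}\qquad(u\le v).$$
In this limit, given $Z_u\ge z$, we have $Z_u=z+O_P(1/z)$. For $v\ne u$, with $\xi$ a standard normal independent of $Z_u$,
$$Z_v=\rho_{uv}Z_u+\sqrt{1-\rho_{uv}^2}\,\xi=z-z(1-\rho_{uv})+O_P(z^{-3/4}).$$
The term $z(1-\rho_{uv})$ has exact order $z^{-1/2}$. So with conditional probability $1-o(1)$, every other $Z_v$ is below $z$ and all scores are within $1$ of $z$.

The event $\{Z_u\ge z\}$ is increasing in the rewards, and failure of regularity from below is decreasing. By Harris's inequality, the conditional probability of that failure is at most $1.02\delta^6$. Therefore
$$\mathbb P(\mathcal E_r)\ge(n-k+1)\,p\,(1-1.02\delta^6-o(1))\,(1-kp)^n,$$
which gives the claim. ∎

Put $t_1=nN_W$, so that $nt_1\le2n^2s$. In Steps 3–6 we work on $\mathcal E\cap\mathcal E_r$, up to time $nt_1$.

**Step 3: which $p$-values matter.** Condition 4 gives $|\mathcal S_t|<2k$, because there are fewer than $k$ positives. So only $p$-values of at most $x_{2k}$ matter. Call them *small*. By (R2) and condition 3, they arise only at looks.

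Call the positives and the lucky null *active*, and give the lucky null the label $0$. No other null has a small $p$-value. Arm $0$ has one only at look $(0,r)$. Positive $j$ has one at look $(j',r')$ exactly when $j'\le j$, and its value is then $x_{r'}$.

Define the *lateness* of an arm as $3z/2$ minus its index. The algorithm pulls an undiscovered arm of least lateness. Active arm $j$ at checkpoint $u$ has lateness strictly within $D/4$ of $h_u-y_j$, so its lateness increases from each checkpoint to the next. By (R1), its lateness away from checkpoints is lower than that of any active arm at any checkpoint.

**Step 4: the only possible first discovery.** To an active arm sitting at a look, attach the interval from its lateness at the preceding gate to its present lateness.

Up to and including the time of the first discovery, two active arms that sit at looks simultaneously have intersecting intervals. Indeed, when one of them left its gate, the other had at least the same lateness. The other was therefore at a checkpoint, and its present lateness is no smaller. The same holds with the roles exchanged.

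The interval of arm $j$ at look $(j',r')$ lies in $(\gamma-D/4,\ \gamma+5D/4)$, where
$$\gamma=c_{r'}-(2^j-2^{j'})\Lambda$$
is a multiple of $2D$. Intersecting intervals thus have the same $\gamma$. Since $0\le c_{r'}<\Lambda$, they have the same $r'$ and the same $2^j-2^{j'}$. A nonzero difference of powers of two determines both exponents. For two different arms the difference must therefore be zero, and each arm $j$ is at its own look $(j,r')$.

Small $p$-values are at least $x_2$, so the first nonempty $\mathcal S_t$ has at least two members. All its members are then at their own looks with a common $r'$. Self-consistency requires at least $r'$ members, and only the labels $0,\dots,r'-1$ have such a look. So arm $0$ is a member, $r'=r$, and the set is $\{0,\dots,r-1\}$.

**Step 5: it occurs by time $t_1$.** Suppose there is no discovery by then, and let $c=c_r+D/2$. As long as some active arm has lateness at most $c$, no arm with lateness above $c$ is pulled. By conditions 1 and 2, every arm at the last gate has lateness above $\Lambda-D/4>c$. This phase therefore ends within $nN_W=t_1$ pulls.

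At its end, each active arm sits at its first checkpoint with lateness above $c$. For $j<r$ this is look $(j,r)$. So $r$ arms have $p$-value $x_r$ and BH discovers them, a contradiction.

**Step 6: no other positive is discovered.** Let $j\ge r$. The last look that positive $j$ meets is $(j,j+1)$. Its lateness there is below $c_{j+1}+5D/4\le c_r-3D/4$.

Arm $0$ left gate $(0,r)$ with lateness above $c_r-D/4$. At that moment positive $j$ had at least the same lateness, so it was already past look $(j,j+1)$. It has no further small $p$-value up to time $nt_1$.

**Conclusion.** On $\mathcal E\cap\mathcal E_r$, for all $t\in[t_1,nt_1]$, the set $\mathcal S_t$ contains a null and exactly $r-1$ positives. Hence
$$\mathbb E\Big[\min_{t_1\le t\le nt_1}\mathrm{FDP}_t\Big]\ge ae^{-ak}(1-1.02\delta^6)\sum_{r=2}^k\frac1r-O(\alpha^2)-o(1).$$
Choose $n$ and then $s$ so large that the last term is at most $\alpha^2$. As $\delta\to0$, we have $ak\to0$ and $\sum_{r=2}^k1/r\sim\log(1/a)$. This proves the bound.

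**One bound for a sequence of levels.** Repeat the construction for $\alpha_i=\delta_i$, with parameters $p_i$ and $s_i$. Take $\delta_{i+1}\le p_i/2$, and take $s_{i+1}$ beyond the time interval of example $i$. Let $\phi$ be defined by the union of all the marks.

Example $i$ runs as before. Earlier marks have levels above $\delta_i$, and later marks are not reached. For admissibility at level $x$, let $i$ be the first construction with a mark of level at most $x$. By (3), that construction and $\phi_0$ contribute at most $x/2-p_i/2$. The later constructions contribute at most $\sum_{l>i}\delta_l/2\le p_i/2$. ∎

**Remark 2.** In the FDR and FWPD setting of [2], the index uses level $\delta/\xi_t$, where $\xi_t$ equals a constant $\xi\ge1$ until the first discovery. Move the bonus marks to level $\delta/\xi$. The same proof then gives the same lower bound, since it does not use the index after the first discovery.

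## C Proof of Theorem 2

For $0\le\ell<L$ define $\theta_\ell$ by $\bar\Phi(\theta_\ell)=(1-3\delta^5)x_{2\ell+1}/2$. Put $\theta_{-1}=\infty$ and $\eta=s^{-1/4}$.

**The instance.** For each $\ell<L$, *pair $\ell$* consists of two positives with constant reward and score $\theta_\ell$. The other $m=n-2L\ge6$ arms are null.

**The bound.** The checkpoints are $s+u$ for $0\le u\le2L$. The bonus is $\theta_{L-1}$ at $u=0$ and $\theta_{L-1}-\eta$ afterwards. For each $\ell<L$, add the marks
$$(s+u,\ x_{2\ell+2},\ \theta_\ell)\ \text{ for }u\ge1,\qquad (s+u,\ x_{2\ell+1},\ \theta_\ell)\ \text{ for }u\ge2L-2\ell .$$

**Admissibility.** Across the checkpoints a score moves by at most $4L/\sqrt s$. For $x<x_1$ no mark applies.

For $x_1\le x<\delta$, take the largest $\ell<L$ with $x_{2\ell+1}\le x$. Crossing an applicable mark forces the centered score at $N=s$ to be at least $\theta_\ell-4L/\sqrt s$. By Lemmas 3 and 4, the total crossing probability is at most
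$$(1-3\delta^5)x/2+1.02\delta^5x+o(1)\le x/2 .$$
For $x\ge\delta$, the same argument bounds it by $\delta/4+x/30+o(1)\le x/2$.

**The good event.** Let $Y$ be the largest null score at $N=s$. Suppose that:

* all nulls are regular, and some null has $P_i^*>\alpha$;
* $Y<A_s-\theta_{L-1}$;
* $Y$ differs by more than $3\eta$ from every $\theta_\ell$ and from every other null score at $N=s$.

By Lemma 3 and the central limit theorem, this fails with probability at most $2.04m\delta^6+(\alpha/2)^m+o(1)$.

**The run.** On this event $|\mathcal S_t|<n$, so only $p$-values below $\delta$ matter. By (R2) these arise only at checkpoints with $u\ge1$. By (R1), every arm reaches $s$ pulls before any arm goes further. This happens at time $ns$, with no discoveries.

Suppose $\theta_\ell<Y<\theta_{\ell-1}$ for some $\ell<L$. Pairs $0,\dots,\ell-1$ have the largest indices and are handled in order. The first member of pair $j$ is pulled and gets $p$-value $x_{2j+2}$. Only $2j+1$ arms then have $p$-values below $\delta$, so it is not discovered. Its index has dropped by $\eta$, so its twin is pulled next, and both are discovered.

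At time $ns+2\ell$ the best null has the largest index. It keeps the lead across the checkpoints, since it loses at most $\eta+4L/\sqrt s<3\eta$. For $1\le u<2L-2\ell$ its $p$-value is $x_{2\ell+2}$, which is too large for a set of $2\ell+1$ arms. At $u=2L-2\ell$ its $p$-value becomes $x_{2\ell+1}$ and it is discovered. The time is then
$$t=ns+2\ell+(2L-2\ell)=ns+2L,$$
whatever $\ell$ is, and $\mathrm{FDP}_t=1/(2\ell+1)$. No $p$-value below $\delta$ has increased, so the two algorithms behave identically.

Finally, $\mathbb P(Y>\theta_\ell)\to g_\ell$ as $s\to\infty$, and $2.04m\delta^6+(\alpha/2)^m<3n\delta^6$. This gives (2) for large $s$.

**The asymptotic form.** Let $n_\alpha=\min\{n,1/\alpha\}$ and $L=\lceil n_\alpha/\log n_\alpha\rceil$. Then $m\sim n$ and $\alpha L\to0$, so $g_\ell-g_{\ell-1}\ge(1-o(1))\alpha$ uniformly for $1\le\ell<L$. The sum in (2) is therefore at least $(1-o(1))a\log n_\alpha$. The error term satisfies $3n\delta^6\le3\alpha$, which is of smaller order. ∎

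**Remark 3 (Monotone bounds).** Repeat each mark at all later sample sizes. Then $\phi$ is non-increasing in $N$, and the run above is unchanged. The centered scores $V_N=2\sqrt s(\widehat\mu_N-\mu)$ form a reverse martingale, so Doob's inequality gives
$$\mathbb P\Big(\sup_{N\ge s}V_N\ge\theta\Big)\le\theta\,\mathbb E(V_s-\theta+1/\theta)_+\le\theta\int_{\theta-1/\theta}^\infty\bar\Phi(y)\,dy+o(1).$$
The last step uses Lemma 4, with Hoeffding's inequality for domination. As $\theta\to\infty$, the main term is $(e+o(1))\bar\Phi(\theta)$. So for small $\delta$, the choice $\bar\Phi(\theta_\ell)=x_{2\ell+1}/6$ is admissible and gives one third of the asymptotic bound.

## D Proof of Theorem 3

We use the following property of BH.

**(BH)** If $q$ and $q'$ agree outside $A$, and $A$ is self-consistent for both, then $\mathrm{BH}(q)=\mathrm{BH}(q')$.

It holds because both outputs contain $A$, and a superset of $A$ is self-consistent for $q$ exactly when it is for $q'$.

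Fix a null $i$. The *ghost run* is the procedure with $Q_{i,\cdot}$ replaced by $0$, so that arm $i$ is discovered at time $0$ and never pulled. Its sets $\mathcal S'_v$ and counts $T'_j(v)$ are independent of arm $i$.

Define a time change by $v(0)=0$. Set $v(t+1)=v(t)$ if the real run pulls an arm of $\mathcal S'_{v(t)}$ at step $t+1$, and $v(t+1)=v(t)+1$ otherwise.

**Lemma 2.** For all $t$, we have $\mathcal S_t\subseteq\mathcal S'_{v(t)}$ and $T_j(t)=T'_j(v(t))$ for $j\notin\mathcal S'_{v(t)}$. If $i\in\mathcal S_t$, then $\mathcal S_t=\mathcal S'_{v(t)}$ and $v(t+1)=v(t)+1$.

*Proof.* Let $q^0(t)$ be the real vector of $p$-values with entry $i$ set to zero. We show by induction that the counts agree as stated and that $\mathcal S'_{v(t)}=\mathrm{BH}(q^0(t))$. The inclusion then follows from monotonicity of BH. Both claims hold at $t=0$.

Let $A=\mathcal S'_{v(t)}$. If the real run pulls an arm of $A$, the ghost waits. Otherwise the ghost makes the same move, because its candidates are a subset of the real ones and have the same indices. This includes the case of an idle step. So the counts still agree outside $A$.

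Since $p$-values never increase, $A$ remains self-consistent both for $q^0(t+1)$ and for the ghost's vector. Property (BH) completes the induction.

If $i\in\mathcal S_t$, apply (BH) with $A=\mathcal S_t$ to get $\mathcal S_t=\mathrm{BH}(q^0(t))$. The real run does not pull arms of this set, so $v$ advances. ∎

For a nonempty set $A$, put
$$\psi(A)=\frac{\mathbf 1\{\inf_NQ_{i,N}\le x_{|A|}\}}{|A|}.$$
If $A$ is determined by the ghost run, independence gives $\mathbb E\psi(A)\le\kappa\alpha/n$. In each part we bound the contribution of arm $i$ to the false discovery proportion by such terms. Summing over the nulls then gives $\bar\alpha$.

**(a)** Arm $i$ must be pulled before it is discovered, and the ghost waits at that step. So on the times with $i\in\mathcal S_t$, the map $v$ is injective and $v(t)\le t-1$. Since the weights are non-increasing,
$$\sum_{t\ge1}w_t\frac{\mathbf 1\{i\in\mathcal S_t\}}{|\mathcal S_t|\vee1}\le\sum_{v\ge0}w_{v+1}\,\psi(\mathcal S'_v).$$
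The right side has mean at most $\kappa\alpha/n$.

**(b)** No arm is pulled more than $B$ times by time $\sigma$, so $\sigma\le nB$. Let $\sigma'$ be the same stopping rule applied to the ghost, and suppose $i\in\mathcal S_\sigma$. By Lemma 2 the ghost satisfies the stopping condition at $v(\sigma)$.

Every earlier ghost time equals $v(t)$ for some $t<\sigma$. At such a time the ghost's total over undiscovered arms is at most the real total, which is below $B$. So the ghost can have stopped earlier only because no arm could be pulled, and in that case its set has not changed since.

In either case $\mathcal S'_{\sigma'}=\mathcal S_\sigma$. The contribution of arm $i$ is at most $\psi(\mathcal S'_{\sigma'})$.

**(c)** Every pull raises $C_u$ by at least one, since discovery changes an arm's charge from $T_j\le M$ to $M$. After an idle step nothing changes again. So $\widetilde{\mathcal S}_t$ is determined by the first $t$ steps. The bound on the delay follows from $C_u\le u+M|\mathcal S_u|$.

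Define $\widetilde{\mathcal S}'_t$ in the same way for the ghost, taking $\{i\}$ if no ghost time qualifies. If $i\in\widetilde{\mathcal S}_t$, then arm $i$ is discovered at a time with charge at most $t$. By Lemma 2, from then on the two runs pass through the same sets and the same charges. Hence $\widetilde{\mathcal S}_t=\widetilde{\mathcal S}'_t$, and the contribution of arm $i$ is at most $\psi(\widetilde{\mathcal S}'_t)$.

**Comparison of the algorithms.** Use the same time change, with Algorithm 1 at level $\alpha'$ as the real run and Algorithm 2 at level $\alpha$ as the ghost. Suppose that at time $t$ we have $\mathcal S_t\subseteq\mathcal S'_{v(t)}$ and the counts agree outside the latter set. As in Lemma 2, they still agree after the next step.

On arms with equal counts, the ghost's $p$-values are no larger than the real ones. So $\mathcal S_{t+1}\cup\mathcal S'_{v(t+1)}$ is self-consistent for the ghost, and hence equals $\mathcal S'_{v(t+1)}$. By induction, $\mathcal S_t\subseteq\mathcal S'_{v(t)}\subseteq\mathcal S'_t$ for all $t$. ∎

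## E Technical Lemmas

Both lemmas are standard estimates. We include them for their constants and their uniformity.

**Lemma 3.** For every law on $[0,1]$ and $x\le1/2$,
$$\mathbb P\big(\exists N:\widehat\mu_N-\mu\ge0.9\,\phi_0(N,x)\big)\le1.02x^6 .$$

*Proof.* Hoeffding's lemma and Ville's inequality give $\mathbb P(\exists N:N(\widehat\mu_N-\mu)\ge A+BN)\le e^{-8AB}$ for $A,B>0$.

For $2^j\le N<2^{j+1}$, we have $0.9N\phi_0(N,x)\ge\sqrt{cN}$ with $c=3.24\log((j+1)/x)$. On this range $\sqrt{cN}$ lies above its chord, which has $A=(2-\sqrt2)\sqrt{c2^j}$ and $B=(\sqrt2-1)\sqrt{c/2^j}$. Then $8AB\ge6\log((j+1)/x)$. Summing over $j\ge0$ gives $\zeta(6)x^6\le1.02x^6$. ∎

**Lemma 4.** Fix $y_0>0$. As $N\to\infty$, uniformly over laws on $[0,1]$ and over $y\ge y_0$,
$$\mathbb P\big(2\sqrt N(\widehat\mu_N-\mu)\ge y\big)\le\bar\Phi(y)+o(1).$$

*Proof.* Let $\tau\le1/2$ be the standard deviation of a reward. If $\tau\le N^{-1/6}$, Chebyshev's inequality gives the bound $4N^{-1/3}/y_0^2$. Otherwise, since $\mathbb E|X-\mu|^3\le\tau^2$, the Berry–Esseen theorem gives the bound $\bar\Phi(y/(2\tau))+O(N^{-1/3})$, and $\bar\Phi(y/(2\tau))\le\bar\Phi(y)$. ∎
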